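# Equivalence of Multitape Register Automata over Ordered Data Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Register automata with accumulators (RAAs) were introduced by Hong et al. to specify distances between numeric sequences in robustness verification. An RAA reads two sequences with independent one-way heads, compares their values, and sums a cost. We ask whether one can decide that two RAAs specify the same distance, and whether an RAA specifies a metric. For unambiguous RAAs, which include the deterministic ones, we show that equivalence is PSPACE-complete, and is decidable in polynomial time for a fixed number of registers. We derive this from the same bounds for weighted register automata over $(\mathbb Q;<,=)$ with several one-way tapes and no guessing of register values; here the polynomial bound also fixes the number of tapes. This extends the Harju–Karhumäki theorem from finite alphabets to ordered data. As a consequence, every metric axiom except the triangle inequality is decidable for unambiguous RAAs. The triangle inequality is undecidable, and so is equivalence once two accepting runs per input are allowed.

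## 1 Introduction

A classifier of data sequences is robust at an input if nearby inputs receive the same label. What this guarantees depends on the distance. Hong et al. [12] let the user write the distance as a *register automaton with accumulator* (RAA), and they check the robustness of deterministic register automata (DRAs) against it. The RAA is thus a trusted specification, and it is also a program that may be wrong.

This paper studies the verification of the RAA itself. Do two RAAs compute the same cost? Is the cost symmetric? Is it a metric? These questions range over all pairs of sequences. The robustness checker of [12] fixes one sequence and moves it into the control state, which leaves a one-tape problem. That step is not available here.

**Example 1.** Write a price history as a sequence of days. Each day is a non-empty list of positive prices followed by $0$. For two histories with equally many days, let $D(v,w)$ count the days on which their highest prices differ, and let $D=\infty$ on other pairs. A deterministic RAA with one register computes $D$. It reads a day of $v$ and stores the maximum. It then reads a day of $w$, and adds $1$ unless some price equals the stored value and none exceeds it. The function $D$ is symmetric, although the automaton treats its arguments very differently.

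Two lines of work address parts of this problem. For finite alphabets, Bird [5] decided equivalence of deterministic two-tape automata, and Harju and Karhumäki [11] decided it for weighted automata with any number of tapes. For ordered data, Bojańczyk, Klin and Moerman [6] decided equivalence of weighted register automata with one tape. RAAs have both independent heads and ordered data. To our knowledge, equivalence was not known to be decidable for this combination, even for deterministic automata without costs.

**Contributions.**

- **Multitape register automata.** Equivalence of weighted multitape register automata over $(\mathbb Q;<,=)$, without guessing, is PSPACE-complete. It is decidable in polynomial time for fixed numbers of tapes and registers (Theorem 1).
- **Reduction to a finite alphabet.** We turn such an automaton into a finite weighted multitape automaton that vanishes at exactly the same input lengths (Lemma 6).
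- **Equivalence of costs.** The same complexity bounds hold for unambiguous RAAs, whose costs depend on the numerical values read (Theorem 2).
- **Metric axioms.** For unambiguous RAAs, the triangle inequality is undecidable and the other axioms are decidable. With ambiguity two, symmetry and equivalence are undecidable (Theorem 3).

**Organisation.** Section 2 explains the obstacles and the idea of the proof, and Section 3 gives the definitions. Section 4 treats weighted multitape automata, and Section 5 applies the result to RAAs. Section 6 covers related work and limitations.

## 2 Motivating Example

Checking symmetry in Example 1 means comparing the automaton with its mirror image, in which the tapes are exchanged. Take $v=3,5,4,0$ and $w=2,5,1,0$. The original finds the maximum $v_2$ and compares it with every price in $w$. The mirror image finds $w_2$ and compares it with every price in $v$. The two runs have only one comparison of prices in common.

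*Obstacles.* On long days, the heads of the two automata drift arbitrarily far apart, so a product construction cannot follow both runs. Restricting the data to $r$ values does give finite automata. With $k$ registers, however, they have about $r^k$ states, and the bound of [11] on the length of a counterexample grows accordingly. It does not tell us which $r$ suffices.

*Tests.* We replace evaluation at one input by signed sums of evaluations. For a function of the order of two values $x_1,x_2$, we use three tests:

- its value at $x_2<x_1$;
- its value at $x_2>x_1$ minus its value at $x_2<x_1$;
- its value at $x_2=x_1$ minus its value at $x_2>x_1$.

Together they determine the function. The last two vanish on a run that never compares $x_1$ with $x_2$.

For longer inputs, the tests are indexed by forests on the positions. We show that a run contributes to a test only if the forest can be traced with bounded memory *in the order in which that run reads the tapes*. We then write the forest on the tapes over a finite alphabet, in a form that all contributing runs can check, whatever their reading order.

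## 3 Preliminaries

A *guard* is a conjunction of comparisons ($<,\le,=,\ne,\ge,>$) between registers, current input values and rational constants. An *assignment* simultaneously sets each register to one of these. Registers start at $0$ and cannot guess values. We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$.

**Register automata with accumulators.** We use the model of [12]. A $k$-RAA has finitely many states, $k$ registers, and one head on each of two non-empty rational sequences. A transition has a guard and an assignment, advances one or both heads, and adds $a_1\mathit{curr}_1+a_2\mathit{curr}_2+b$ to the cost. This increment must be non-negative whenever the guard holds. An exhausted head can be neither read nor advanced. A run accepts if it exhausts both sequences and ends in a final state. The cost $D(v,w)$ is the least cost of an accepting run, or $\infty$ if there is none.

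Two RAAs are *equivalent* if they compute the same function. An RAA is *unambiguous* if every input has at most one accepting run. We treat unambiguity as a promise; deterministic RAAs always satisfy it.

**Weighted multitape register automata.** A *weighted $m$-tape $k$-RA* $\mathcal A$ reads an $m$-tuple of words over $\Sigma\times\mathbb Q$, where $\Sigma$ is a finite set of labels. It has a finite state set $Q$ with rational initial and final weights. Each of its finitely many transitions has a source, a target, a tape, a label, a guard, an assignment and a rational weight. The transition consumes the next letter of its tape, which must carry its label and satisfy its guard.

The weight of a run is the product of its initial, transition and final weights. The value $f_{\mathcal A}$ of an input is the total weight of the runs that consume all of it. We say that $\mathcal A$ *vanishes at* $\mathbf n=(n_1,\dots,n_m)$ if $f_{\mathcal A}=0$ on all inputs with these lengths. *Zeroness* asks whether $f_{\mathcal A}=0$ everywhere. Equivalence reduces to zeroness by taking a disjoint union and negating the initial weights of one part. The numbers $k$ and $m$ are written in unary.

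**Finite automata.** A *finite* weighted $m$-tape automaton reads labels only and has no registers. We use two results about these automata.

- **Fact A** ([11]; see also [17]). If such an automaton has $S$ states and is not zero, it is non-zero on an input of total length less than $S$.
- **Fact B** ([3]). For fixed $m$, zeroness is decidable in deterministic polynomial time.

## 4 Deciding Zeroness of Multitape Register Automata

This section proves the following theorem.

**Theorem 1.** *Zeroness and equivalence of weighted $m$-tape $k$-RAs are PSPACE-complete when $m$ and $k$ are part of the input, and are decidable in polynomial time when both are fixed. A non-zero automaton with state set $Q$ and $c$ constants, counting $0$, is non-zero on an input of total length less than $|Q|\,(2c+1)^k\,2^{\mathrm{poly}(k,m)}$.*

The proof makes two reductions: from data values to forest tests, and from forest tests to a finite alphabet. We then solve the finite problem in small space.

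### 4.1 Paths and Comparison Graphs

Call an automaton *simple* if it uses no constants and its guards are conjunctions of atoms $x\le y$. Its registers start empty and may be emptied. The state determines which registers are empty, and guards do not mention those.

**Lemma 1 (Normal form).** *Every weighted $m$-tape $k$-RA can be turned into a simple one, with $|Q|(2c+1)^k$ states, that vanishes at the same lengths.*

*Proof.* The constants divide $\mathbb Q$ into $2c+1$ *zones*, each a point or an open interval. For each zone $Z$, fix a surjection $\iota_Z:\mathbb Q\to Z$ that is strictly increasing if $Z$ is an interval. The new letter with label $(a,Z)$ and value $x$ represents $(a,\iota_Z(x))$.

Store the zone of each register in the state, and leave a register empty when its zone is a point. The zones decide every comparison except those between two values in the same open interval, and we keep these comparisons. The new automaton gives each input the value of the input it represents, and every old input is represented.

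Now expand each guard using
$$[x<y]=1-[y\le x],\qquad [x=y]=[x\le y][y\le x],\qquad [x\ne y]=1-[x=y].$$
The result is an integer combination of $2^{O(k^2)}$ conjunctions of non-strict atoms. Use one transition for each conjunction, and multiply its weight by the coefficient. ∎

From now on $\mathcal A$ is simple. Fix a tuple $\ell$ of label words. Number its positions $1,\dots,n$ **tape by tape**, from left to right on each tape. Let $f_\ell(x)$ be the value of $\mathcal A$ when these positions carry the data $x\in\mathbb Q^n$. This function is *order-invariant*: it depends only on which comparisons hold between the coordinates.

A *path* $\pi$ is a sequence of consecutive transitions that starts in a state of non-zero initial weight and spells $\ell$, regardless of guards. Its *schedule* is the order in which it reads the positions. Following the assignments turns each guard atom into an inequality $x_i\le x_j$. Let $G_\pi$ be the directed graph with an arc $i\to j$ for each such inequality, and let $g_\pi(x)$ be the truth value of their conjunction. Then
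$$f_\ell=\sum_\pi \mathrm{wt}(\pi)\,g_\pi. \tag{1}$$

A prefix $U$ of the schedule *splits* a set if the set meets both $U$ and its complement. If an arc joins $U$ to its complement, its endpoint in $U$ must be held in a register when $U$ has been read. With arc directions ignored for connectivity, this gives:

> **(S)** Among pairwise disjoint sets that induce connected subgraphs of $G_\pi$, a prefix of the schedule splits at most $k$.

### 4.2 Reducing Data Values to Forest Tests

A *forest* $F$ gives each position $i$ a parent $p(i)\in\{0,\dots,i-1\}$. Positions with $p(i)=0$ are *roots*. The forest also marks some non-root leaves as *ties*; all other positions are *anchors*. The *block* of an anchor consists of the anchor and those of its children that are ties.

A *signing* $s\in\{-1,1\}^n$ has $s_i=1$ at all roots and ties. Put $\operatorname{sgn}(s)=\prod_i s_i$, and define $y=y^s$ by
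$$y_0=0,\qquad y_i=y_{p(i)}+s_i3^{-i}\ \text{ for anchors},\qquad y_i=y_{p(i)}\ \text{ for ties}.$$
The value at an anchor $i$ is positive and has denominator exactly $3^i$. Hence two positions have the same value exactly when they lie in the same block, and distinct values differ by at least $3^{-n}$.

Let $Z_F$ be the set of vectors $z\in\mathbb N^n$ that vanish at the anchors and whose set of positive entries is $\{1,\dots,r(z)\}$ for some $r(z)\ge0$. With $\epsilon=3^{-n}/(n+1)$, the *test* of $F$ is the linear functional
$$\Lambda_F(g)=\sum_s\operatorname{sgn}(s)\sum_{z\in Z_F}(-1)^{r(z)}\,g(y^s+\epsilon z).$$
Adding $\epsilon z$ preserves all comparisons between different blocks.

**Lemma 2 (Forest tests are complete).** *If $g:\mathbb Q^n\to\mathbb Q$ is order-invariant and non-zero, then $\Lambda_F(g)\ne0$ for some forest $F$.*

*Proof.* Choose $x$ with $g(x)\neq0$ and with as many distinct coordinates as possible. Make the first occurrence of each value an anchor, and attach the later occurrences to it as ties. For $z\ne0$, the point $y^s+\epsilon z$ has more distinct coordinates than $x$. Thus only $z=0$ contributes to $\Lambda_F(g)$, whichever parents the anchors receive.

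Giving each tie the value of its anchor turns $g$ into a non-zero order-invariant function $\tilde g$ of pairwise distinct positive values, one per anchor. Let $i$ be the last anchor. Define the following order-invariant functions of the other anchors:

- $\partial_0\tilde g$ is the value of $\tilde g$ when $x_i$ is below all other values.
- For an anchor $j<i$, $\partial_j\tilde g$ is the value with $x_i$ immediately above $x_j$, minus the value with $x_i$ immediately below $x_j$.

If all of these were zero, moving $x_i$ upwards through the other values would show that $\tilde g=0$. Choose $p(i)$ with $\partial_{p(i)}\tilde g\ne0$, and repeat with this function and the preceding anchor. The process ends with a non-zero constant.

In $y^s$, the anchors before $i$ carry positive multiples of $3^{-(i-1)}$. Among these values and $0$, the value $y_i$ therefore lies immediately next to $y_{p(i)}$, on the side given by $s_i$. Summing over the signs, from the last anchor to the first, applies exactly the chosen operators. So $\Lambda_F(g)$ is that constant. ∎

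**Lemma 3 (Testing a path).** *$\Lambda_F(g_\pi)$ is the sum of $\operatorname{sgn}(s)$ over the signings $s$ for which both of the following hold.*

- **(O)** *Every arc $i\to j$ of $G_\pi$ satisfies $y^s_i\le y^s_j$.*
- **(T)** *Every tie has a directed path in $G_\pi$ to its parent.*

*If both hold for some $s$, every block induces a connected subgraph of $G_\pi$.*

*Proof.* Fix $s$ and consider the inner sum over $z$. If (O) fails, all its terms vanish. Suppose that (O) holds. Then $g_\pi(y^s+\epsilon z)=1$ exactly when $z_i\le z_j$ for every arc $i\to j$ inside a block. Call such $z\in Z_F$ *admissible*.

Along a directed path from a tie to its parent, $y^s$ is non-decreasing and returns to its initial value. The path therefore stays inside the block, which proves the last claim.

Let $W$ be the set of ties that have no such path. Every admissible $z$ vanishes outside $W$, and no arc inside a block leaves $W$. If $W=\emptyset$, only $z=0$ is admissible and the inner sum is $1$. Otherwise, the minimum of an admissible $z$ on $W$ is $0$ or $1$. Add the indicator vector of $W$ in the first case, and subtract it in the second. This is an involution on admissible vectors that changes $r(z)$ by one, so the inner sum is $0$. ∎

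The *family* of a position $j\ge1$ consists of $j$ and all its children. Each position belongs to its own family and, unless it is a root, to that of its parent. The *span* of a family is the smallest interval of the schedule containing it. Put
$$K=2mk+2.$$
We call $F$ *narrow* for $\pi$ if every position lies in at most $K$ spans. The next lemma is the key step: the tests do not depend on the schedule, yet the conclusion holds for every schedule.

**Lemma 4 (Contributing forests are narrow).** *If $\Lambda_F(g_\pi)\ne0$, then $F$ is narrow for $\pi$.*

*Proof.* For $0\le t\le n$, keep the edges $\{i,p(i)\}$ with $p(i)\ne0$ for which $i$ is a tie or $i>t$. Call the resulting components of $\{1,\dots,n\}$ the *$t$-clusters*.

*Clusters are connected in $G_\pi$.* We use downward induction on $t$. The $n$-clusters are the blocks, which are connected by Lemma 3. The $(i-1)$-clusters differ from the $i$-clusters only if $i$ is a non-root anchor. In that case the subtree $X$ of $i$, which is an $i$-cluster, merges with the $i$-cluster $P$ of $p(i)$. Suppose that no arc joins $X$ and $P$.

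Flipping $s_i$ translates all values in $X$ by the same amount and fixes the other values. Take $a\in X$ and $b\notin X\cup P$. Follow parents from $b$, starting with $b$ itself, until reaching $0$ or an anchor less than $i$; call the result $b'$. Since $b\notin P$, we have $b'\ne p(i)$. For every signing,
$$|y_a-y_{p(i)}|<\tfrac32\,3^{-i},\qquad |y_b-y_{b'}|<\tfrac12\,3^{-i},\qquad |y_{p(i)}-y_{b'}|\ge3\cdot3^{-i}.$$
So $y_a$ and $y_b$ compare as $y_{p(i)}$ and $y_{b'}$ do, independently of $s_i$. Flipping $s_i$ thus preserves (O) and (T) and reverses $\operatorname{sgn}(s)$. Lemma 3 gives $\Lambda_F(g_\pi)=0$, a contradiction.

*Few families are split.* Fix a prefix $U$ of the schedule. If $U$ splits the family of $j$, then $j$ is an anchor and has a child $i$ on the other side of $U$. If $i$ is a tie, the block of $j$ is split. By (S), this accounts for at most $k$ choices of $j$.

For the other choices, note that $U$ contains a prefix of each tape. It therefore divides $\{1,\dots,n\}$ into at most $2m$ intervals, each inside or outside $U$. Suppose that $i$ lies in the interval beginning at $t+1$. As $j<i$ and $j$ is on the other side, we have $j\le t$. The $t$-cluster of $j$ contains $i$, so it is split. Distinct anchors $j\le t$ belong to distinct $t$-clusters, because each is the topmost position of its cluster. By (S), each interval accounts for at most $k$ choices of $j$, and the first interval accounts for none.

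Hence $U$ splits at most $k+(2m-1)k=2mk$ families. A span containing a given position either begins there or belongs to a family split by the prefix just before it. At most two spans begin at one position. ∎

### 4.3 Reducing Forest Tests to a Finite Alphabet

A colouring $\gamma$ of the families with $K$ colours is *proper* if, of any two distinct families with the same colour, one lies strictly to the left of the other on every tape that both meet. This notion does not refer to a schedule.

The *code* of $(\ell,F,\gamma)$ is a tuple of words with the same lengths as $\ell$. The letter at position $i$ records its label and whether $i$ is a root, a tie, or another anchor. It also records the following, first for the family of $i$ and then, if $i$ is not a root, for the family of $p(i)$:

- the colour of the family;
- the set of tapes that the family meets;
- whether $i$ is the leftmost member of the family on its tape.

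**Lemma 5 (Codes).** *A forest that is narrow for some path has a proper colouring. Among triples $(\ell,F,\gamma)$ with $\gamma$ proper, the code determines the triple.*

*Proof.* Colour the spans greedily, in the order in which they begin, so that intersecting spans receive different colours. By narrowness, $K$ colours suffice. Of two families with the same colour, one precedes the other in the schedule, and hence on each tape.

For decoding, consider the families with a given colour and a given tape set $T$. By properness, they are pairwise disjoint, do not interleave on any tape, and occur in the same order on all tapes in $T$. On each tape, the leftmost-member bits divide their positions into groups. The $r$-th groups of the tapes in $T$ form the $r$-th family. Its least member is the parent of the others. ∎

**Lemma 6 (Reduction to a finite alphabet).** *From a simple weighted $m$-tape $k$-RA $\mathcal A$ with $q$ states, one can construct a finite weighted $m$-tape automaton $\mathcal B$ with $q\cdot2^{\mathrm{poly}(k,m)}$ states that vanishes at the same lengths.*

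*Proof.* Call $(\pi,F,\gamma,s)$ *valid* if $F$ is narrow for $\pi$, the colouring $\gamma$ is proper, and (O) and (T) hold. We build $\mathcal B$ with exactly one accepting run for each valid quadruple. This run reads the code of $(\ell,F,\gamma)$, where $\ell$ is spelled by $\pi$, and has weight $\mathrm{wt}(\pi)\operatorname{sgn}(s)$.

*Transcripts.* Write a quadruple with narrow $F$ as a single word in schedule order, its *transcript*. Each family occupies one of $K$ *slots* throughout its span. When its span begins, it takes the least free slot; if two spans begin together, the position's own family chooses first. Slots are separate from the colours $\gamma$.

The transcript letter of a position contains the transition, the code letter and the sign. For each of the at most two families containing the position, it also gives the slot and says whether the span begins or ends there. Each quadruple has exactly one transcript, and can be recovered from it.

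A deterministic automaton with $q\cdot2^{\mathrm{poly}(k,m)}$ states recognises the transcripts. It follows the states of $\mathcal A$. For each occupied slot, it remembers the colour, the announced tape set, the tapes met so far, and whether the parent has appeared. It checks the slot allocation, the recorded information, and the restrictions on roots and ties. It also checks that each family has exactly one parent, which must be its leftmost member on the first tape it meets.

*Walks.* We express the remaining conditions using *walkers*: two-way nondeterministic automata on the transcript with $\mathrm{poly}(k,m)$ states. A walker relates $i$ to $j$ if it can start at $i$ and accept at $j$. Such relations are closed under union, composition and reflexive transitive closure. The following are walker relations.

1. $\mathsf{child}$, which leads from a position to its children, and its converse. The walker follows the relevant slot within its span.
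2. $\mathsf{arc}$, the arc relation of $G_\pi$. The walker follows the value read at $i$ forwards through the assignments, crosses a guard atom, and follows the other value backwards to the position where it was read.
3. $\mathsf{lower}=\{(i,j):y_i^s<y_j^s\}$.

To see the third, note that the values in the subtree of an anchor $a$ lie in the interval $y_{p(a)}+s_a\cdot(\tfrac12 3^{-a},\tfrac32 3^{-a})$. For distinct anchors with the same parent, these intervals are disjoint and avoid the value of the parent. Let $i',j'$ be the anchors of the blocks of $i,j$. Then $y_i<y_j$ exactly when one of the following holds:

- $i'$ is in the subtree of an anchor child of $j'$ with sign $-1$;
- $j'$ is in the subtree of an anchor child of $i'$ with sign $+1$;
- $i'$ and $j'$ are in the subtrees of distinct anchors $a$ and $b$ with $p(a)=p(b)$ and $s_a3^{-a}<s_b3^{-b}$.

In the last case, the walker moves from $a$ to $b$ in a single direction. It follows the slot of their parent's family, or moves freely if both are roots. The direction and the two tape numbers tell it whether $a<b$, and together with the signs this decides the inequality.

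Say that a relation has a *loop* at $i$ if it contains $(i,i)$. Condition (O) says that $\mathsf{arc}$ followed by $\mathsf{lower}$ has no loop. Condition (T) says that $\mathsf{arc}^*$ followed by $\mathsf{child}$ has a loop at every tie.

Properness fails exactly when two distinct families $X,Y$ of the same colour have members $a,a'\in X$ and $b,b'\in Y$ such that $a\le b$ lie on one tape and $b'\le a'$ lie on one tape. This is also detected by a loop. Starting at $a$, the walker remembers the slot and colour of $X$ and moves forwards to $b$. It can check $Y\ne X$, since either their slots differ or it has passed the end of the span of $X$. It follows $Y$ to $b'$ and moves forwards to $a'$. Finally, it follows the family of $a'$ that occupies the remembered slot, and accepts at any of its members. If that member is $a$, this family is $X$.

*Checking loops.* Consider a walker with $w$ states. At each boundary of the transcript, record two relations on its states: how it can return after entering the part to the left, and how it can return after entering the part to the right. These are Shepherdson's tables [14]. The left table is determined by the previous left table and the intervening letter. The right table is determined in the same way from the right.

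A one-way automaton can guess the tables, and check these recurrences and the empty outward tables at the two ends. It has $2^{O(w^2)}$ states and exactly one accepting run on each word. The letter at a position and the two tables facing away from it determine whether there is a loop at that position. Deleting the transitions that violate a loop condition therefore enforces that condition without introducing ambiguity.

Take the product of the transcript automaton with the three loop checkers. To obtain $\mathcal B$, let each transition read only its code letter, from the tape it names. Give it the weight of its $\mathcal A$-transition times its sign. The initial and accepting states of the product inherit the initial and final weights of $\mathcal A$.

*Correctness.* An input that is not the code of a properly coloured forest has value $0$. Otherwise it is the code of a unique triple $(\ell,F,\gamma)$, by Lemma 5. By Lemma 3, Lemma 4 and (1), its value is
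$$\sum_{\pi:\ F\text{ narrow for }\pi}\mathrm{wt}(\pi)\Lambda_F(g_\pi)\;=\;\sum_\pi\mathrm{wt}(\pi)\Lambda_F(g_\pi)\;=\;\Lambda_F(f_\ell).$$
Thus $\mathcal B$ vanishes at $\mathbf n$ whenever $\mathcal A$ does.

Conversely, suppose $f_\ell\ne0$. Lemma 2 gives $F$ with $\Lambda_F(f_\ell)\ne0$. By (1) and Lemma 4, $F$ is narrow for some path, so it has a proper colouring by Lemma 5. The corresponding code has the lengths of $\ell$ and has non-zero value in $\mathcal B$. ∎

### 4.4 Complexity

For unbounded $k$ and $m$, the automaton $\mathcal B$ is exponentially large. We test it in small space by applying the basis isolation method of Agrawal et al. [1] to one tape at a time. A tape-by-tape strategy also underlies the quasi-polynomial algorithm of [2]. We include the proof because we need the space bound.

**Lemma 7.** *Let $\mathcal B$ be a finite $m$-tape automaton with integer weights, and let $S\ge2$ bound its number of states, its number of letters and the bit length of its weights. Given access to these weights, zeroness of $\mathcal B$ is decidable in space $(m\log S)^{O(1)}$.*

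*Proof.* By Fact A, we can try all lengths $\mathbf n$ with sum less than $S$. Fix such lengths.

*Ranks.* Number the pairs of a position on a tape and a letter by distinct integers $e(i,a)\le S^2$. A modulus $P$ assigns to a word $u$, placed on an interval of positions, the sum $\sum_i(2^{e(i,u_i)}\bmod P)$. A list of moduli assigns a vector of such sums, the *rank* of $u$. Ranks add under concatenation, and we order them lexicographically.

Any $R$ pairs of distinct words, each pair on a common interval, can be separated by one modulus $P=O(RS^2)$. Indeed, the product of the differences of their unreduced sums is non-zero and has $O(RS^2)$ bits, whereas $\operatorname{lcm}(1,\dots,P)=2^{\Omega(P)}$.

*Isolation on one tape.* Let $M_a$ be $W\times W$ matrices over a field, write $M_u=M_{u_1}\cdots M_{u_n}$, and suppose that $\alpha M_u\beta\ne0$ for some word of length $n<S$. We claim that, for some list of $O(\log S)$ moduli of size $(SW)^{O(1)}$, exactly one such word has least rank. This is trivial for $n=0$.

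Process a balanced binary tree of intervals by height. For each processed interval, maintain a set $B$ of at most $W^2$ words with distinct ranks. We require that, for every word $u\notin B$ on the interval, $M_u$ is spanned by the matrices of members of $B$ of strictly smaller rank.

At a leaf, take all letters as candidates. At an inner node, take the concatenations of members of its children's sets. By additivity of ranks, the matrix of every other word is spanned by those of candidates of strictly smaller rank. Append one modulus that separates the candidates within every node of the current height; this preserves all earlier strict inequalities. Then discard each candidate whose matrix is spanned by those of smaller candidates. The remaining matrices are independent, so the requirement is restored.

At the root, let $b$ be the least member of $B$ with $\alpha M_b\beta\ne0$. Every other word of rank at most that of $b$ has value zero. This proves the claim.

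*All tapes.* Suppose that $\mathcal B$ does not vanish at $\mathbf n$, and that words have been chosen for the tapes before $h$ so that some completion has non-zero value. Consider
$$u_h\ \longmapsto \sum_{(u_j)_{j\ne h}} f_{\mathcal B}(u_1,\dots,u_m)\prod_{j\ne h}\prod_i Y_{j,i,u_{j,i}}.$$
Here $Y_{j,i,a}\in\{0,1\}$ selects the chosen word for $j<h$, and is an indeterminate for $j>h$. The sum is non-zero exactly when $u_h$ and the chosen words have a non-zero completion.

Cutting runs after each step on tape $h$ writes this function as $\alpha M_{u_h}\beta$ over $\mathbb Q(Y)$. The matrices are indexed by a state and the positions of the other heads, so $W\le S^m$. By the claim, suitable moduli isolate one word $u_h$, which we choose. After all tapes have been treated, the chosen tuple is the only one with its lengths and ranks that has non-zero value.

*Algorithm.* Enumerate the lengths, the lists of moduli and the target ranks; each choice takes $(m\log S)^{O(1)}$ bits. For each choice, sum $f_{\mathcal B}$ over the inputs with these lengths and ranks. Some sum is non-zero exactly when $\mathcal B$ is non-zero.

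Each sum is obtained from a power of an integer matrix indexed by a state, the head positions and the partial ranks. The dimension is $2^{(m\log S)^{O(1)}}$ and the exponent is less than $S$. Iterated integer matrix products are in logspace-uniform $\mathrm{NC}^2$ [7], and hence computable in polylogarithmic space. ∎

*Proof of Theorem 1.* Lemmas 1 and 6 give a finite automaton $\mathcal B$ with $|Q|(2c+1)^k2^{\mathrm{poly}(k,m)}$ states that vanishes at the same lengths as $\mathcal A$. Fact A gives the length bound. For fixed $k$ and $m$, the construction takes polynomial time, and Fact B applies.

In general, first clear the denominators in the weights of $\mathcal A$. This multiplies its values at each length by a non-zero constant. The states of $\mathcal B$ and the transcript letters have descriptions of polynomial length. The total weight between two states on a given letter is therefore computable in polynomial space, by enumeration. Lemma 7 applies with $\log S$ polynomial in the input size.

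For hardness, a DRA with all weights $1$ is zero exactly when its language is empty, and DRA emptiness is PSPACE-hard [9]. ∎

## 5 Verifying Cost Automata

### 5.1 Equivalence

The cost of an RAA is not order-invariant, so Theorem 1 does not apply to it directly. We compare the coefficients of the cost instead.

**Theorem 2.** *Equivalence of unambiguous RAAs is PSPACE-complete, and two inequivalent ones differ on a pair of at most exponential length. For a fixed number of registers, equivalence is decidable in polynomial time and the length bound is polynomial.*

*Proof.* Let $C$ contain $0$ and the constants in the guards and assignments of both RAAs. Consider one of them and an input $(v,w)$ with an accepting run. Adding its increments writes the cost as $b+\sum_i a_ix_i$, where $x_i$ ranges over the letters at all positions of both sequences. Define
$$d(v,w)=1,\qquad h(v,w)=b+\sum_{i:\,x_i\in C}a_ix_i,\qquad g(v,w,z)=[z\notin C]\sum_{i:\,x_i=z}a_i.$$
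Set all three to $0$ if there is no accepting run.

*The RAAs are equivalent exactly when these three functions agree.* The function $d$ determines where the cost is finite, and there the cost is $h(v,w)+\sum_z z\,g(v,w,z)$. Conversely, fix the order type of an input relative to $C$. The accepting run of each RAA is the same on all inputs of this type. The distinct values outside $C$ range over an open set, on which the cost is affine with constant term $h$ and coefficients $g$. Affine functions that agree on an open set have the same coefficients. This also shows that a disagreement in $d$, $h$ or $g$ yields a disagreement in cost at the same lengths.

*The three functions are computed by weighted RAs.* Append to each sequence an end marker with a special label and value $0$. Two extra registers hold the letters under the heads, and the state records which markers have been read. Each advance of a head then consumes one letter, and a move of both heads takes two transitions. Runs correspond bijectively, so weights $1$ give $d$.

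For $h$ and $g$, use two copies of this automaton. A run passes from the first copy to the second exactly once, selecting one summand of one increment; all other transitions have weight $1$. For $h$, selecting a constant summand has that constant as weight. Selecting $a\cdot\mathit{curr}_j$ under the extra guard $\mathit{curr}_j=c$ has weight $ac$, for each $c\in C$. For $g$, first read $z\notin C$ from a third tape into another register. Selecting $a\cdot\mathit{curr}_j$ under the guard $\mathit{curr}_j=z$ has weight $a$.

These automata have polynomial size, at most three tapes and at most $k+3$ registers. Theorem 1 gives the upper bounds. For hardness, let an RAA run a DRA on its first tape while moving both heads, and compare it with an RAA that accepts nothing. ∎

### 5.2 Metric Axioms

**Theorem 3.** *Let $D$ be the function computed by a given RAA.*

1. *For unambiguous RAAs, each of the following is decidable in PSPACE, and in polynomial time for a fixed number of registers: $D$ is finite everywhere; $D$ is symmetric; $D(v,w)=0$ exactly when $v=w$.*
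2. *The triangle inequality is undecidable, even for unambiguous RAAs without registers that have these three properties.*
3. *Symmetry and equivalence are undecidable for RAAs without registers that have at most two accepting runs per input.*

*Proof.* (1) For finiteness, replace all increments by $0$ and compare with the constant function $0$. For symmetry, compare the RAA with its mirror image.

For the last property, call an order type over $C$ of the letters occurring in an increment a *cell*. If the guard can hold with these letters in a cell, it can hold at every point of that cell, because order automorphisms fixing $C$ preserve guards. The increment is then non-negative on the cell. A cell is relatively open, so the increment is either positive throughout it or identically zero.

Replace each transition by its restrictions to the cells on which its increment is identically zero. There are polynomially many cells, and they are disjoint. The result is an unambiguous RAA accepting exactly the pairs of cost $0$. Compare it with the RAA that accepts the pairs $(v,v)$ at cost $0$. Theorem 2 applies in all three cases.

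(2) We use Post's correspondence problem, as in the classical treatment of two-tape automata [13]. Let $\sigma,\tau:\Gamma^+\to\Gamma^+$ be morphisms, where $\Gamma\subset\mathbb Q$ is finite. Use $1,2,3$ as initial tags. For $x,y\in\Gamma^+$, set
$$D(1x,\,2\sigma(x))=1,\qquad D(2y,\,3y)=1,\qquad D(1x,\,3\tau(x))=3.$$
Extend this symmetrically, put $D(v,v)=0$, and give all other pairs the value $2$.

The two first letters determine which test is relevant. So a deterministic two-tape automaton with end markers can determine the value, and then consume any remaining input. An RAA simulates it by guessing, at each advance, whether the letter was the last one on its tape, and adds the value in its final step. Wrong guesses do not lead to acceptance, so this RAA is unambiguous.

The triangle inequality can fail only if a pair at distance $3$ is joined by two steps of distance $1$. From $1x$, the only such route to a word with tag $3$ passes through $2\sigma(x)$ and ends in $3\sigma(x)$. Thus it fails exactly when $\sigma(x)=\tau(x)$ for some $x$.

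(3) Let $R$ be the graph of $\sigma$, and let $N$ be the complement of the graph of $\tau$ in $\Gamma^+\times\Gamma^+$. As above, each is recognised unambiguously. Accept $(1x,2y)$ when $(x,y)\in R\cup N$, and accept $(2y,1x)$ when $(x,y)\in N$, always at cost $0$. This RAA has at most two accepting runs per input. It is symmetric, or equivalently agrees with its mirror image, exactly when $R\subseteq N$. This holds exactly when the correspondence problem has no solution. ∎

## 6 Related Work and Conclusion

Multitape automata go back to Rabin and Scott [13]. After the decidability results of Bird [5] and of Harju and Karhumäki [11], Worrell [17] gave a randomised polynomial-time algorithm for a fixed number of tapes. Arvind et al. then obtained deterministic quasi-polynomial [2] and polynomial [3] algorithms. These results concern finite alphabets, and we use them as Facts A and B.

For one tape, unambiguous register automata have been analysed through linear recurrences [4] and combinatorial arguments [8]. The closest result is that of Bojańczyk, Klin and Moerman [6], who use orbit-finite-dimensional vector spaces. They decide weighted equivalence over equality or ordered data in exponential time, and in polynomial time for a fixed number of registers. They also treat unambiguous automata with guessing, which we do not. Exibard et al. [10] study register transducers, whose second word is produced as output; in our model all tapes carry independent data.

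The signed sums over anchors are a form of the classical duality between forests and products of Heaviside functions of the braid arrangement; see Varchenko and Gelfand [16] and the planetary systems of Sinha [15]. The sum over ties is an Euler characteristic. The loop tables come from [14], and the isolation argument from [1]. The new steps are Lemma 4, which bounds the width of a contributing forest under every schedule, and the schedule-independent coding of Lemmas 5 and 6.

In summary, equivalence remains decidable when independent one-way heads are combined with ordered data, and it has the same complexity as emptiness of one-tape DRAs. This lets one check an unambiguous cost specification against another, and check all of its metric axioms except the triangle inequality.

The results have limits. The RAAs for Hamming, Manhattan and last-letter distance in [12] are unambiguous, but those for edit distance and dynamic time warping are not. Theorem 3 rules out a procedure for all ambiguous RAAs. Our construction also has a large dependence on the number of registers, and we have not implemented it. We leave open the extension to automata that guess register values and to discrete orders such as $(\mathbb N;<)$.
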